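# Provable Acceleration of Policy Gradient by Neural Parameterization for LQR with Rarely Excited States

Claude

*Autonomous unpublished manuscript*

**Abstract.** If part of the state space is excited only with weight $1/\kappa$, policy gradient on the gains of a linear-quadratic regulator (LQR) needs order $\kappa$ iterations at locally stable step sizes. We prove that training a neural controller with clipped, slightly perturbed gradients lowers this exponent. The results hold for large $\kappa$, with the other problem data fixed. For scalar systems whose baseline and optimal closed loops are stable and preserve the sign of the state, a ReLU controller with two chains of depth $L$ converges in $\widetilde O(\kappa^{L/(2L-1)})$ iterations. This exponent is optimal for that architecture, at every scale of its initialization, among runs that stay in a compact set of such closed loops, keep their activation groups, and use steps at most a constant multiple of the final stability threshold. For multivariable systems with initial second moment $\Sigma_1+\kappa^{-1}\Sigma_2$, where $\Sigma_1$ excites the actuated directions and $\Sigma_2\succ0$, one linear hidden layer with step-size warm-up converges in $\widetilde O(\kappa^{2/3})$ iterations from any stabilizing baseline. Both convergence results hold with high probability, with every iterate stabilizing.

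## I. INTRODUCTION

Policy gradient is slow to learn how to act in states that it seldom visits. In LQR, the gradient is weighted by the closed-loop state covariance, and the natural gradient removes this weighting explicitly [1]. A neural parameterization also preconditions the gradient, but implicitly. Rodriguez-Gil and Uribe [2] computed this induced preconditioner for scalar LQR with a ReLU controller and proved stability and geometric convergence. In their regime the preconditioner remains within constant factors of a multiple of the identity, so its effect is comparable to a change of step size. Gradient-flow results for ReLU [3] and linear [4], [5] neural controllers give rates in continuous time, which do not account for limits on the step size.

Arora, Cohen and Hazan [6] asked whether acceleration by overparameterization can be quantified as rigorously as acceleration by momentum. It has been demonstrated for certain $\ell_p$ losses with $p>2$ [6], [7]. For wide linear networks under the square loss, the improvement from $\kappa$ to $\sqrt\kappa$ in [8] uses explicit momentum. Clipping [9] and long steps [10], [11] are known to accelerate gradient descent for other reasons, without reparameterization.

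Closest to our mechanism is the observation that large steps reduce the imbalance between layers [12] and the sharpness of the loss, as seen at the edge of stability [13] and during warm-up [14]. Arora, Li and Panigrahi [15] proved that perturbed normalized gradient descent follows a sharpness-reducing flow when the top Hessian eigenvalue is simple. That description is asymptotic and does not show that reducing sharpness saves more iterations than it costs. In control the cost is substantial, because the oscillations that reduce sharpness must fit inside the stabilizing set. *We determine the outcome of this tradeoff* for problems with rarely excited states.

For a ReLU controller of depth $L$, improving the conditioning by a factor $\rho$ leads to the following iteration counts, up to logarithms:

$$
\begin{aligned}
\text{(Reshaping the preconditioner safely)}\quad&\rho^{L/(L-1)},\\
\text{(Converging afterward)}\quad&\kappa/\rho,\\
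\text{(Total, for the best }\rho)\quad&\kappa^{L/(2L-1)}.
\end{aligned}
$$

The reshaping comes from the finite-step terms identified in [2], which vanish under gradient flow. Our contributions are:

- For sign-preserving scalar LQR, we attain this total with a two-chain ReLU controller. One hidden layer gives $\kappa^{2/3}$, and logarithmic depth gives the $\sqrt\kappa$ dependence of momentum methods.
- We prove a matching lower bound for the same architecture and family of initializations. It covers adaptive step-size rules, provided the run stays in a compact sign-preserving stability region, keeps its activation groups, and ends with its largest step within a constant factor of local stability.
- For multivariable LQR with two levels of excitation, the stronger of which covers the actuated directions, we attain $\kappa^{2/3}$ with one linear hidden layer. The initialization is isotropic, and the algorithm is not told which subspace is rarely excited.

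Section II gives the results. Sections III and IV study the cost and the weight dynamics, and Section V proves the theorems.

## II. PROBLEM FORMULATION AND MAIN RESULTS

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ do not depend on $\kappa$ and may change from line to line. The symbol $\widetilde O$ hides powers of $\log\kappa$, and $\nu\triangleq1/\log\kappa$.

Let a controller with weights $\theta$ have gains $\mathbf K_\theta$ and cost $\mathcal J(\mathbf K_\theta)$, and let $\mathbf J(\theta)$ be the Jacobian of $\theta\mapsto\mathbf K_\theta$. We study

$$
\theta_{k+1}=\theta_k-h_k\mathbf g_k,\qquad \mathbf g_k=\mathbf J(\theta_k)^\top\big(\nabla\mathcal J(\mathbf K_{\theta_k})+e_k\big).\tag{1}
$$

**Definition 1.** *Clipped policy gradient*, with tuning length $T$, nominal steps $\eta_k$ and threshold $\tau$, is (1) with the following choices.

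- For $k<T$, $h_k=\min\{\eta_k,\tau/|\mathbf g_k|\}$, and the $e_k$ are independent and uniform on the ball of radius $\kappa^{-2}$. The step is *clipped* if $h_k<\eta_k$.
- For $k\ge T$, $h_k=\nu\eta_{T-1}$ and $e_k=0$.

### A. Scalar systems

Consider $x_{t+1}=ax_t+bu_t$ with cost $\mathbb E\sum_t\gamma^t(qx_t^2+ru_t^2)$, where $q,r>0$, $b\ne0$ and $\gamma\in(0,1]$. Let $K^\star$ be the optimal gain and $K_0$ a baseline gain. Set $\sigma_1^2\triangleq\mathbb E[x_0^2\mathbf 1_{x_0\ge0}]$ and $\sigma_2^2\triangleq\mathbb E[x_0^2\mathbf 1_{x_0<0}]$.

**Assumption 1.** Both $a+bK_0$ and $a+bK^\star$ lie in $(0,1)$.

This is the case in which a half-line can remain rare: if the optimal loop reverses signs, each half-line feeds the other. Fix a compact interval $\mathcal I\subset\{K:0<a+bK<1\}$ with $K_0$ and $K^\star$ in its interior.

Let $L\ge2$, $d\triangleq L-1$ and $\sigma(y)\triangleq\max\{y,0\}$. The controller is

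$$
u=K_0x+v_1\sigma\big(w_{1,d}\cdots\sigma(w_{1,1}x)\big)-v_2\sigma\big(w_{2,d}\cdots\sigma(-w_{2,1}x)\big),\tag{2}
$$

initialized with $v_i=0$ and $w_{i,j}=w_0>0$. While the hidden weights are positive, those of chain $i$ remain equal by symmetry, and we call their value $w_i$. The gain on half-line $i$ and the induced preconditioner $\mathbf J\mathbf J^\top=\operatorname{diag}(\mathcal G_1,\mathcal G_2)$ are then

$$
K_i=K_0+v_iw_i^d,\qquad \mathcal G_i=w_i^{2d}+d\,v_i^2w_i^{2d-2}.
$$

For $L=2$, this is the controller of [2] with two neurons. A wider network with zero output weights and $\sum_j w_j^2=w_0^2$ in each activation group has the same gain dynamics, since the weights of each group remain proportional to its initial input weights.

**Theorem 1.** *Under Assumption 1, there are $C,\kappa_0$, depending only on $a,b,q,r,\gamma,K_0,\mathcal I$, with the following property. Let $\kappa\ge\kappa_0$, $2\le L\le\log\kappa$ and $\sigma_1^2,\sigma_2^2\in[1/\kappa,1]$. Set $\alpha=L/(2L-1)$ and run clipped policy gradient on (2) with*

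$$
w_0^{2L}=L\kappa^\alpha/\nu,\qquad \eta_k\equiv\eta=\kappa^{1-\alpha}/w_0^{2d},\qquad \tau=\nu/w_0^{d},\qquad T=\lceil L\kappa^\alpha\nu^{-5}\rceil .
$$

*With probability at least $1-1/\kappa$:*

*(i) (Stability) For all $k$, the hidden weights are positive and both gains lie in $\mathcal I$.*

*(ii) (Accelerated convergence) For $k\ge T$ and $i=1,2$,*

$$
|K_{i,k}-K^\star|\le C\exp\Big(-\frac{k-T}{C\kappa^\alpha\log\kappa}\Big),\qquad \eta\sigma_i^2\mathcal G_{i,k}\le C.
$$

For $L=\lfloor\log\kappa\rfloor$, we have $\kappa^\alpha=O(\sqrt\kappa)$.

**Theorem 2.** *Let Assumption 1 hold with $K_0\ne K^\star$, and let $\sigma_1^2=1$, $\sigma_2^2=1/\kappa\le1$. Fix $L\ge2$ and $\Gamma>0$. Consider any run of (1) on (2), with any $w_0>0$, any steps $h_k\in[0,\eta]$, and any errors $|e_k|\le1/\kappa$. Suppose that:*

*(a) through iteration $N$, the hidden weights are positive and the gains lie in $\mathcal I$;*

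*(b) $|K_{i,N}-K^\star|\le|K_0-K^\star|/2$ for $i=1,2$;*

*(c) $\eta\mathcal G_{1,N}\le\Gamma$.*

*Then $N\ge c\kappa^{L/(2L-1)}$, where $c$ depends only on $L,\Gamma$ and the data listed in Theorem 1. For gradient descent directly on the gains, where $\mathcal G_i=1$, the same conditions force $N\ge c\kappa$.*

**Remark 1.** Local stability of a constant step $\eta$ requires $\eta\mathcal G_1\,\partial_{K_1}^2\mathcal J(K^\star,K^\star)\le2$. Condition (c) relaxes this requirement by a constant factor, and the run of Theorem 1 satisfies it. It permits any clipping or warm-up rule, but excludes schedules with steps far above the final stability threshold, such as those of [10].

### B. Multivariable systems

Consider $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $B\ne0$. The cost is $\mathbb E\sum_t(x_t^\top Qx_t+u_t^\top Ru_t)$ with $Q,R\succ0$. Let $K^\star$ be the optimal gain.

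**Assumption 2.** The matrix $A+BK_0$ is Schur stable, and $\mathbb E[x_0x_0^\top]=\Sigma_1+\kappa^{-1}\Sigma_2$, where $\Sigma_1\succeq0$, $\operatorname{range}B\subseteq\operatorname{range}\Sigma_1$ and $\Sigma_2\succ0$.

An example is a plant augmented with a measured, decaying disturbance that is present in few episodes. The controller is $u=(K_0+\mathbf V\mathbf W)x$, with $\mathbf V\in\mathbb R^{p\times m}$, $\mathbf W\in\mathbb R^{m\times n}$ and $m\ge n$. Set

$$
\beta=\kappa^{1/3},\qquad\delta=\nu^3,\qquad\tau=\delta/\sqrt\beta,\qquad \mathbf V_0=0,\qquad \mathbf W_0^\top\mathbf W_0=\beta I.\tag{3}
$$

The tuning phase is a warm-up in stages. Stage $j=0,1,\dots$ uses the nominal step $\eta=(1+\nu)^j/\beta$ for $\lceil\nu^{-3}/(\eta\tau^2)\rceil$ iterations, and tuning ends with the last stage for which $\eta\le\delta$. Thus $T=O(\kappa^{2/3}\log^{10}\kappa)$.

**Theorem 3.** *Under Assumption 2, there are $C,\kappa_0$, depending only on $A,B,Q,R,K_0,\Sigma_1,\Sigma_2$, such that the following holds for all $\kappa\ge\kappa_0$ and $m\ge n$. With probability at least $1-1/\kappa$, every iterate of clipped policy gradient with these parameters is stabilizing, and*

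$$
|K_0+\mathbf V_k\mathbf W_k-K^\star|\le C\exp\Big(-\frac{k-T}{C\kappa^{2/3}\log^4\kappa}\Big),\qquad k\ge T.
$$

**Remark 2.** Let $\mathcal R$ be the smallest $A$-invariant subspace containing $\operatorname{range}\Sigma_1$, and suppose $K_0$ and $K^\star$ differ on $\mathcal R^\perp$. By Lemma 2 below, locally stable direct steps are $O(1)$, while the gradient block on $\mathcal R^\perp$ is $O(1/\kappa)$ on compact sets of stabilizing gains. Direct policy gradient with such steps, within such a set, therefore needs $\Omega(\kappa)$ iterations.

## III. CONTROLLER-LEVEL LANDSCAPE

Let $P^\star$ denote the Riccati solution. Put $R^\star\triangleq r+\gamma b^2P^\star$ in the scalar case and $R^\star\triangleq R+B^\top P^\star B$ in the multivariable case.

**Lemma 1.** *On $\mathcal I^2$, $\partial_{K_i}\mathcal J=\sigma_i^2\psi(K_i)(K_i-K^\star)$, where $0<\psi_-\le\psi\le\psi_+<\infty$.*

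*Proof.* Both half-lines are invariant. With $a_K=a+bK$, completing the square gives

$$
\mathcal J=\sum_i\sigma_i^2\Big(P^\star+\frac{R^\star(K_i-K^\star)^2}{1-\gamma a_{K_i}^2}\Big).
$$

Differentiation yields $\psi(K)=2R^\star(1-\gamma a_Ka_{K^\star})/(1-\gamma a_K^2)^2$, which is continuous and positive on $\mathcal I$. ∎

For multivariable systems we use the following standard facts [1]. On stabilizing gains, the cost is analytic and

$$
\nabla\mathcal J=2E_K\Sigma_K,\qquad \mathcal J(K)-\mathcal J(K^\star)=\operatorname{tr}\big((K-K^\star)^\top R^\star(K-K^\star)\Sigma_K\big).\tag{4}
$$

Here $\Sigma_K=\sum_t\mathbb E[x_tx_t^\top]$, $P_K$ is the value matrix, and $E_K=RK+B^\top P_K(A+BK)$ vanishes only at $K^\star$.

Choose orthonormal coordinates in which $\mathcal R$ is spanned by the first $n_1$ axes. Split the residual gain as $K-K_0=[U_1\ U_2]$, and write $Y_i=U_i-U_i^\star$ for its error. Since $\mathcal R\supseteq\operatorname{range}B$, every closed loop leaves $\mathcal R$ invariant. The last $n-n_1$ coordinates evolve independently of $K$ and are stable. Hence stability depends only on $U_1$, and

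$$
\mathcal J=f_1(U_1)+\kappa^{-1}f_2(U_1,U_2),
$$

where $f_i$ is the cost for initial second moment $\Sigma_i$.

**Lemma 2.** *The set $\mathcal S=\{U_1:f_1(U_1)\le f_1(0)+1\}$ is compact and consists of stabilizing gains. There are matrices $H\succ0$ and $\Theta\succ0$, with $\|\Theta\|=1$, such that on $\mathcal S$*

$$
\nabla f_1=\Theta Y_1H+O(|Y_1|^2),\qquad |\nabla f_1|\asymp|Y_1|\asymp\sqrt{f_1-\min f_1}.\tag{5}
$$

*For $U_1\in\mathcal S$ and bounded $U_2$, and some $H_2\succ0$,*

$$
\nabla_{U_1}f_2=O(|Y_1|+|Y_2|),\qquad \nabla_{U_2}f_2=\Theta Y_2H_2+O(|Y_1|).\tag{6}
$$

*Proof.* Restrict the system to $\mathcal R$. For any solution of $X_{t+1}=AX_t+BF_t$ with $X_0=\Sigma_1^{1/2}$, the columns of $X_0,\dots,X_{n_1-1}$ span $\mathcal R$. Indeed, since $\operatorname{range}B\subseteq\operatorname{range}X_0$, induction shows that a vector orthogonal to them is orthogonal to $A^tX_0$ for all $t<n_1$.

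Along a sequence of gains with bounded $f_1$, each $X_t$ and $F_t=KX_t$ is bounded. Pass to a subsequence along which all of them converge. The limit has the spanning property, so the gains converge as well. Fatou's lemma shows that $\mathcal S$ is compact, and the spanning property shows that finite cost implies stability.

The same property gives $\Sigma_K\succ0$ on $\mathcal R$. By (4), $U_1^\star$ is the only stationary point of $f_1$, and the Hessian there is $Y\mapsto2R^\star Y\Sigma_{K^\star}$. Take $\Theta=R^\star/\|R^\star\|$ and $H=2\|R^\star\|\Sigma_{K^\star}$. Taylor's theorem and compactness give (5).

Finally, $\nabla f_2$ vanishes at the optimum. When $Y_1=0$, (4) makes $f_2-\min f_2$ a fixed positive definite quadratic in $Y_2$, because the covariance of the last coordinates does not depend on $K$. Smoothness gives (6). ∎

## IV. WEIGHT-SPACE GEOMETRY AND INDUCED TRAINING DYNAMICS

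A superscript $+$ denotes the next iterate. The layer imbalances $\Lambda$ below are conserved by gradient flow [16], but not by finite steps.

### A. ReLU chains

The next lemma extends the neuron identities of [2] to every depth.

**Lemma 3.** *For one chain, let $g$ be its component of $\nabla\mathcal J+e$. Set $s=hgw^{d-1}$, $z=v/w$ and $\Lambda=w^2-v^2$. Then*

$$
v^+=v-sw,\qquad w^+=w-sv,\qquad \Lambda^+=(1-s^2)\Lambda,\tag{7}
$$

*and the squared length of the chain's step is $s^2(w^2+dv^2)$. If $\epsilon=d(|sz|+z^2)\le1/4$, then $w^+>0$, both $w^{2d}$ and $\mathcal G$ equal $(1+O(\epsilon))\Lambda^d$, and*

$$
K^+-K=-(1+O(\epsilon))\,sw^L=-(1+O(\epsilon))\,hg\Lambda^d,\tag{8}
$$

*with absolute constants.*

*Proof.* The chain rule gives (7) and the step length. The remaining claims follow from $\Lambda=w^2(1-z^2)$ and $K^+-K=w^L[(z-s)(1-sz)^d-z]$. ∎

### B. Matrix layers

Update (1) commutes with orthogonal changes of state and hidden coordinates. The columns of $\mathbf V^\top$ and $\mathbf W$ remain in the range of $\mathbf W_0$. We may therefore take $m=n$ and $\mathbf W_0=\sqrt\beta I$. Partition

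$$
\mathbf V=[V\ \ V_2],\qquad \mathbf W=\begin{bmatrix}W&W_{12}\\W_{21}&W_{22}\end{bmatrix},\qquad W\in\mathbb R^{n_1\times n_1}.
$$

With $\eta$ the nominal step of the current stage, define

$$
\begin{gathered}
U=VW,\qquad Y=U-U_1^\star,\qquad G=\nabla f_1(U),\qquad S=W^\top W,\\
\Lambda=WW^\top-V^\top V,\qquad \mathcal D(F)=FS+VV^\top F,\qquad X=\mathcal D^{-1}Y,\\
Z=\eta H^{1/2}SH^{1/2},\qquad \Phi(Z)=\tfrac12\operatorname{tr}Z-\log\det Z.
\end{gathered}
$$

The operator $\mathcal D$ is the preconditioner induced by $(V,W)$. Up to scaling, $\Phi$ is the potential that Byrd and Nocedal introduced for quasi-Newton methods [17]. Its sublevel sets are compact sets of positive definite matrices, and initially $Z=H$.

We will maintain three hypotheses during tuning:

- **(H1)** $U\in\mathcal S$.
- **(H2)** $\Phi(Z)\le\Phi(H)+n_1+1$.
- **(H3)** $V_2$, $W_{21}$, $W_{12}$ and $W_{22}-\sqrt\beta I$ have norm at most $\kappa^{-2/5}$.

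In Lemmas 4–6, we assume that $\kappa$ is large and that these hypotheses hold through some iterate. The conclusions then hold through the next iterate, for every choice of $|e_k|\le\kappa^{-2}$.

The hypotheses give $cI\preceq\eta S\preceq CI$, $|V|=|UW^{-1}|\le C\sqrt\eta$ and $|X|\le C\eta|G|$. They also give $|U_1-U|\le\kappa^{-4/5}$ and $|U_2|\le1$. Thus the controller is stabilizing, and the two blocks of $\nabla\mathcal J+e$ are $G+O(\kappa^{-4/5})$ and $O(\kappa^{-1})$. Writing $\pi=h\kappa^{-1/2}$, we obtain

$$
V^+=V-hGW^\top+O(\pi),\qquad W^+=W-hV^\top G+O(\pi),
$$

while the other blocks move by $O(h|G|\kappa^{-2/5}+\pi)$. Expanding gives, up to errors $O(\pi/\sqrt\eta)$,

$$
\begin{aligned}
U^+&=U-h\mathcal DG+h^2GU^\top G,\\
S^+&=S-h(U^\top G+G^\top U)+h^2G^\top VV^\top G,\\
(VV^\top)^+&=VV^\top-h(GU^\top+UG^\top)+h^2GSG^\top,\\
\Lambda^+&=\Lambda-h^2WG^\top GW^\top+h^2V^\top GG^\top V.
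\end{aligned}\tag{9}
$$

The length of the full step is comparable to $h|G|/\sqrt\eta$, up to an error $O(\pi)=o(\tau)$. Since $\tau\le\delta\sqrt\eta$,

$$
h|G|\le C\tau\sqrt\eta\le C\delta\eta,\qquad h|G|\ge c\tau\sqrt\eta\ \text{ on clipped steps}.\tag{10}
$$

There are at most $\nu^{-2}$ stages. Over the whole tuning phase,

$$
\sum h=\widetilde O(\kappa^{1/3}),\qquad \sum\pi\le\delta.\tag{11}
$$

**Lemma 4.** *Hypothesis (H1) persists. After the first $C/\delta$ iterations, $|G|\le C\delta$.*

*Proof.* By (9) and (10), $|U^+-U|\le C\tau/\sqrt\eta\le C\delta$. The step therefore lies in a fixed neighborhood of $\mathcal S$ on which $f_1$ is smooth, and

$$
f_1(U^+)\le f_1(U)-c\,h|G|^2/\eta+C\tau^2/\eta .
$$

If $|G|\ge C_1\delta$ with $C_1$ large, the step is clipped by (10), and $f_1$ decreases by at least $c\tau|G|/\sqrt\eta$. Otherwise, (5) gives $f_1(U^+)-\min f_1\le C\delta^2$. This proves (H1) and shows that the latter bound persists once reached. In stage $0$, each step of the first kind decreases $\sqrt{f_1-\min f_1}$ by at least $c\delta$. ∎

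**Lemma 5.** *Let $\zeta=\eta h|G|^2$. Then*

$$
X^+=X-hG+O(\eta\zeta+\pi).\tag{12}
$$

*Within each stage, $\sum\zeta\le C$, and at most $C/(\eta\tau^2)$ steps are clipped. Between any two times in a stage, $\operatorname{tr}Z$ and $\Phi(Z)$ increase by at most $C\delta$.*

*Proof.* Write

$$
X^+-X=\mathcal D^{-1}(Y^+-Y)+\big((\mathcal D^+)^{-1}-\mathcal D^{-1}\big)Y^+.
$$

Both inverses have norm $O(\eta)$. By (5) and (9), $\|\mathcal D^+-\mathcal D\|\le C(h|G|+\pi/\sqrt\eta)$ and $|Y^+|\le C(|G|+\pi/\sqrt\eta)$. This proves (12).

*Trace.* Let $\mathcal T=\operatorname{tr}Z-2\eta\langle U_1^\star H,X\rangle$, so that $\mathcal T=\operatorname{tr}Z+O(\delta)$. By (9) and (12), the terms involving $U_1^\star$ cancel:

$$
\mathcal T^+-\mathcal T=-2\eta h\langle YH,G\rangle+O(\eta^2\zeta+\pi).
$$

By (5), $YH=\Theta^{-1}G+O(|G|^2)$, and $\Theta^{-1}\succeq I$. Hence

$$
\mathcal T^+-\mathcal T\le-2\zeta+C(|G|+\delta)\zeta+C\pi.\tag{13}
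$$

The first $C/\delta$ iterations contribute at most $C\beta^{-2}\le\delta$ to $\sum\zeta$, by (10). Afterward $|G|\le C\delta$. Summing (13) and using (11) proves the trace bound and $\sum\zeta\le C$. A clipped step has $\zeta\ge h^2|G|^2\ge c\eta\tau^2$, which bounds the number of such steps.

*Determinant.* We have $(1-C\eta^2)WW^\top\preceq\Lambda\preceq WW^\top$. Thus $\log\det\Lambda=\log\det S+O(\delta)$ and $W^\top\Lambda^{-1}W\preceq(1+C\eta^2)I$. Dropping the positive semidefinite term in the last line of (9) gives

$$
\log\det\Lambda^+-\log\det\Lambda\ge-(1+C\delta)h^2|G|^2-C\pi\ge-(1+C\delta)\zeta-C\pi.\tag{14}
$$

The leading terms of (13) and (14) cancel in $\tfrac12\mathcal T-\log\det\Lambda$. Its increments are at most $C(|G|+\delta)\zeta+C\pi$, and these sum to $O(\delta)$. Within a stage, this quantity equals $\Phi(Z)$ up to a constant and an error $O(\delta)$. ∎

The next lemma shows that the oscillations do not spread to the neurons serving the rare subspace.

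**Lemma 6.** *The four matrices in (H3) are $\widetilde O(\kappa^{-1/2})$. In particular, (H3) persists.*

*Proof.* The blocks $W_{12}$ and $W_{22}$ move by $O(h/\kappa)$ per step, so (11) suffices for them.

For a $p\times n_1$ matrix $F$, write $\widehat F=\begin{bmatrix}0&F\\F^\top&0\end{bmatrix}$. Stack a column of $V_2$ and the corresponding row of $W_{21}$ into a vector $\xi$. Initially $\xi=0$, and

$$
\xi^+=(I-h\widehat G)\xi+O(h\kappa^{-5/6}).
$$

Let $\mathcal M(X)=I-2\widehat X+2\widehat X^2$, which is $I+o(1)$ along the run. Expanding through second order gives

$$
(I-h\widehat G)\,\mathcal M(X-hG)\,(I-h\widehat G)=\mathcal M(X)-h^2\widehat G^2+O\big(h|G|(h|G|+|X|)^2\big).
$$

The remainder is $O(\eta\zeta)$. With (12), the norm $\mathcal N=(\xi^\top\mathcal M(X)\xi)^{1/2}$ therefore satisfies

$$
\mathcal N^+\le(1+C\delta\zeta+C\pi)\,\mathcal N+Ch\kappa^{-5/6}.
$$

Its definition does not involve $\eta$, so this recursion continues across stages. By Lemma 5 and (11), $\sum(\delta\zeta+\pi)\le C\delta\nu^{-2}=o(1)$. Thus $\mathcal N\le C\kappa^{-5/6}\sum h=\widetilde O(\kappa^{-1/2})$. ∎

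The perturbations prevent the run from resting at an unstable realization. To show this we adapt the two-trajectory argument of [18].

**Lemma 7.** *Suppose (H1)–(H3) hold throughout a stage for every realization of its perturbations. With conditional probability at least $1-\kappa^{-2}$, the stage ends with*

$$
\operatorname{tr}Z\le n_1(2+\nu)+C\delta.\tag{15}
$$

*Proof.* Let $M=\lceil5\nu^{-2}\rceil$. Consider a window of $M$ steps, after the first $C/\delta$ iterations, that starts with $\lambda_{\max}(Z)>2+\nu$. We claim that it contains no clipped step with conditional probability at most $C/\kappa$.

Let $\mathbf J_1$ be the Jacobian of $\theta\mapsto U_1$ at the start of the window, and put $\mathsf H=\eta\mathbf J_1^\top\nabla^2f_1(U_1^\star)\mathbf J_1\succeq0$. The operator $\mathbf J_1\mathbf J_1^\top$ dominates $F\mapsto FS$, and $\|\Theta\|=1$. Hence the largest eigenvalue $\lambda$ of $\mathsf H$ is at least $\lambda_{\max}(Z)$, and $\|I-\mathsf H\|=\lambda-1>1+\nu$. There is a corresponding eigenvector $\mathbf J_1^\top e^\circ$ with $|e^\circ|=1$, and its norm is at least $c/\sqrt\eta$.

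Fix all perturbations in the window except the first. Suppose two values of the first differ by $\ell[e^\circ\ \ 0]$, and neither leads to clipping. After one step, the two weight vectors differ by an eigenvector $\Delta$ of $\mathsf H$ for $\lambda$, with $|\Delta|\ge|\ell|/\kappa$.

Both runs stay within $M\tau$ of their starting point. By Lemma 4 and bilinearity, $U_1=U_1^\star+O(\delta+M^2\tau^2)$ on the segments joining them, and $U_2$ is bounded there. Since $M\tau\le\delta$, the derivative of each subsequent update on these segments is $I-\mathsf H+O(\delta)$. Here $f_2$ contributes $O(\beta/\kappa)$, and differentiating $\mathbf J$ contributes $O(\eta\delta)$.

Expanding the product of these derivatives and using $M\delta=o(1)$, the final distance between the runs is at least

$$
\big(2-(1+C\delta)^M\big)(\lambda-1)^{M-1}|\Delta|\ge\tfrac12(1+\nu)^{M-1}|\Delta|\ge\kappa^3|\ell|.
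$$

It is also at most $2M\tau\le1$, so $|\ell|\le\kappa^{-3}$. The perturbation ball has radius $\kappa^{-2}$, and Fubini's theorem proves the claim.

Let $N=\lceil C/(\eta\tau^2)\rceil$ bound the number of clipped steps. The stage contains $2N$ disjoint windows after its first $C/\delta$ iterations, and at least $N$ of them are free of clipping. The probability that all $2N$ start with $\lambda_{\max}(Z)>2+\nu$ is therefore at most $4^N(C/\kappa)^N\le\kappa^{-2}$. Otherwise $\operatorname{tr}Z\le n_1(2+\nu)$ at some time in the stage, and Lemma 5 gives (15). ∎

## V. PROOFS OF THE THEOREMS

### A. Proof of Theorem 1

All estimates in this proof are uniform in $L$ and $\sigma_i^2$. Set

$$
\rho=\kappa^{1-\alpha},\qquad y_i=K_i-K^\star,\qquad \lambda_i=\eta\sigma_i^2\Lambda_i^d,\qquad \lambda_-=\min\{1,1/(2\psi_+)\}.
$$

Initially $\lambda_i=\rho\sigma_i^2$. We maintain:

- **(I1)** $K_i\in\mathcal I$.
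- **(I2)** $w_i>0$, $0<\Lambda_i\le w_0^2$ and $\lambda_i\ge\frac12\min\{\rho\sigma_i^2,\lambda_-\}$.

*Step 1: stability during tuning.* Hypothesis (I2) gives $\eta\Lambda_i^d\ge\lambda_-/2$. Since $\eta^{-L/d}=L/\nu$ and $L/d\le2$, it follows that $w_i^{2L}\ge cL/\nu$. Hence $z_i^2=(K_i-K_0)^2/w_i^{2L}\le C\nu/L$, and $w_i^d\le2w_0^d$. Clipping gives $|s_i|w_i^L\le\tau w_i^d\le2\nu$. Lemma 3 thus applies with $\epsilon=O(\nu)$ and yields

$$
y_i^+=y_i-(1+o(1))\frac h\eta\lambda_i\big(\psi(K_i)y_i+e_i/\sigma_i^2\big).\tag{16}
$$

The perturbation contributes at most $2\rho\kappa^{-2}$ per step, and $2\rho T\kappa^{-2}=o(1)$ in total. The remaining displacement points toward $K^\star$ and has length $O(\nu)$. So $K_i$ stays within $o(1)$ of the segment from $K_0$ to $K^\star$, which proves (I1).

*Step 2: lower bound on the preconditioner.* By (7), $\lambda_i$ is nonincreasing, and one step changes it by a factor $1-o(1)$. Once $\lambda_i\le\lambda_-$, the unperturbed part of (16) does not overshoot. From then on, $\sum|y_i^+-y_i|\le C$. By (8), $\sum|s_i|\le C\sqrt{\nu/L}$, so $d\sum s_i^2=O(\nu)$. All these later steps together change $\lambda_i$ by a factor $1-o(1)$. This proves (I2).

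*Step 3: upper bound on the preconditioner.* Since $w_i^2+dv_i^2\le2\Lambda_i$, each clipped step reduces $\Lambda_1+\Lambda_2$ by at least $\tau^2/2$. The number of clipped steps is therefore at most

$$
N=4w_0^2/\tau^2=4L\kappa^\alpha\nu^{-3}.
$$

Fix $i$, and put $\lambda_+=32/\psi_-$ and $\omega=\kappa^{-2}/\sigma_i^2$. On an unclipped step with $\lambda_i\ge\lambda_+$, (16) gives two implications:

- If $|y_i|\ge2\omega/\psi_-$, then $|y_i^+|\ge2|y_i|$.
- If $|y_i|<2\omega/\psi_-$ and $|\psi(K_i)y_i+e_i/\sigma_i^2|\ge\omega/4$, then $|y_i^+|\ge2\omega/\psi_-$.

Divide the tuning phase into windows of length $\lceil4\log\kappa\rceil$. Call a window good if one of these two premises holds at its first step. A coordinate of a uniform point in the unit disc has density less than $1$, so each window is good with conditional probability at least $1/2$.

If $\lambda_{i,T}\ge\lambda_+$, every good window contains a clipped step, since repeated doubling would otherwise violate (I1). There are at least $cN\log\kappa$ windows. By the Azuma–Hoeffding inequality, more than $N$ are good with probability at least $1-1/(2\kappa)$. Thus $\lambda_{1,T},\lambda_{2,T}<\lambda_+$ with probability at least $1-1/\kappa$.

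*Step 4: convergence.* For $k\ge T$, we have $e=0$, $h=\nu\eta$ and $|s_i|w_i^L\le C\nu\lambda_+$. So (16) remains valid and never overshoots. Hypothesis (I1) persists, and so does (I2), by the argument of Step 2. Since $\lambda_i\ge c\rho/\kappa=c\kappa^{-\alpha}$,

$$
|y_i^+|\le(1-c\nu\kappa^{-\alpha})|y_i|.
$$

Finally, $\eta\sigma_i^2\mathcal G_i\le2\lambda_+$ by Lemma 3. ∎

### B. Proof of Theorem 2

Constants may now depend on $L$ and $\Gamma$. The arithmetic–geometric mean inequality gives $\mathcal G_1\ge L|K_1-K_0|^{2d/L}$, so (b) and (c) imply $\eta\le C$. Lemma 1 gives $|g_1|\le C$ and $|g_2|\le C/\kappa$.

*The rare half-line needs large weights.* Let $\bar w=\max\{w_0,1\}$ and $\chi=\eta N\bar w^{2d}/\kappa$. While the weights of chain 2 are bounded by $2\bar w$, each moves by at most $C\eta\bar w^d/\kappa$ per step. If $\chi$ is small enough, this bound persists through iteration $N$ and gives $|K_{2,N}-K_0|\le C\chi$. By (b),

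$$
\eta N\bar w^{2d}\ge c\kappa.\tag{17}
$$

We may assume $N\le c_1\kappa$ for a constant $c_1$ as small as we like, since otherwise the theorem holds. Then $\eta\bar w^{2d}$ is large. As $\eta\le C$, $\bar w=w_0$ is large as well, and (c) forces $w_{1,N}\le w_0/2$. Hence $\Lambda_{1,N}\le w_0^2/4$.

*Stability limits how fast the weights shrink.* While $\Lambda_1\ge w_0^2/2$, we have $|z_1|\le Cw_1^{-L}$ and $|s_1|\le Cw_1^{d-1}$. Thus $|s_1z_1|\le Cw_0^{-2}$, and (8) applies. Both $K_1$ and $K_1^+$ lie in $\mathcal I$, so $s_1^2\le Cw_0^{-2L}$. By (7), halving $\Lambda_1$ takes at least $cw_0^{2L}$ steps. Therefore $N\ge cw_0^{2L}$.

Substituting into (17) gives $N^{1+d/L}\ge c\kappa$, which is the claim. For direct gains, $\eta\le\Gamma$ and $K_2$ moves by at most $C/\kappa$ per step. ∎

### C. Proof of Theorem 3

*Step 1: tuning.* Hypotheses (H1)–(H3) hold initially. If a stage ends with (15), multiplying $\eta$ by $1+\nu$ increases $\Phi$ by

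$$
\tfrac\nu2\operatorname{tr}Z-n_1\log(1+\nu)\le n_1\nu^2+C\delta.
$$

Suppose all earlier stages ended with (15). There are at most $\nu^{-2}$ stages, so Lemma 5 gives

$$
\Phi(Z)\le\Phi(H)+n_1+C\delta\nu^{-2}=\Phi(H)+n_1+o(1)
$$

during the current stage. Together with Lemmas 4 and 6, this closes the induction for (H1)–(H3) throughout that stage, for all perturbations. Lemma 7 then applies to it. A union bound shows that the hypotheses hold through iteration $T$ with probability at least $1-1/\kappa$.

*Step 2: convergence.* Let $\eta\in[\delta/2,\delta]$ be the last nominal step, and set $h=\nu\eta$ and $\varrho=h\beta/\kappa$. At time $T$, we have $|Y_1|\le C\delta$, $|Y_2|\le C$ and $\mathbf W^\top\mathbf W=\operatorname{diag}(S_T,\beta I)+o(1)$. We show inductively that such bounds persist, with the last error of norm at most $1$.

Under these bounds, $|\mathbf V|\le C\sqrt\eta$. The identities (9) hold exactly for the full matrices and $\nabla\mathcal J$. The gain increment is therefore

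$$
-h\,\nabla\mathcal J\,\operatorname{diag}(S_T,\beta I)+O(h|\nabla\mathcal J|).
$$

Write $|Y_1|_H=|Y_1H^{1/2}|$. Equations (5) and (6), with $cI\preceq Z_T\preceq CI$, give

$$
\begin{aligned}
|Y_1^+|_H&\le(1-c\nu)|Y_1|_H+C\nu|Y_2|/\kappa,\\
|Y_2^+|&\le(1-c\varrho)|Y_2|+Ch|Y_1|_H.
\end{aligned}\tag{18}
$$

Since $h=o(\nu)$ and $\nu/\kappa=o(\varrho)$, the sum $\mathcal E=|Y_1|_H+|Y_2|$ satisfies

$$
\mathcal E^+\le\mathcal E-c\big(\nu|Y_1|_H+\varrho|Y_2|\big).\tag{19}
$$

Thus $|Y_2|\le\mathcal E_T$, and the first line of (18) gives $|Y_1|_H\le\max\{|Y_{1,T}|_H,C/\kappa\}$. Summing (19) yields

$$
\sum_{k\ge T}h|\nabla\mathcal J|\le C\sum_{k\ge T}h\big(|Y_1|+|Y_2|/\kappa\big)\le C(\eta+1/\beta)\,\mathcal E_T=o(1).
$$

By (9), $\mathbf W^\top\mathbf W$ changes by $o(1)$ in total, which closes the induction. All these gains are stabilizing because $|Y_1|\le C\delta$. Finally, (19) gives $\mathcal E^+\le(1-c\varrho)\mathcal E$, with $\varrho\ge\frac12\nu^4\kappa^{-2/3}$. ∎

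## VI. CONCLUSIONS

In the LQR problems considered here, clipped oscillations shrink the weights that serve frequently visited states and leave the other weights large. This permits a larger step and gives a polynomial speedup, with the tuning time included. For the scalar ReLU chains, closed-loop stability limits the speed of this process and fixes the exponent at $L/(2L-1)$ under the conditions of Theorem 2.

The results are asymptotic in $\kappa$, use model-based gradients, and carry logarithmic factors that we did not optimize. They do not claim an advantage over an explicitly computed natural gradient. Multivariable lower bounds, multivariable ReLU controllers, and covariances with many excitation scales remain open.
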